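\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Deployment Risk Under Linear Feedback: Simpler Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A forecast that is acted upon can move its own target. \citet{schmitt2026} gives three theorems about this situation: passive data do not identify deployment risk, crowding can reverse the ranking of two forecasters, and randomized actions permit finite-sample estimation. I give simpler, self-contained proofs. Non-identifiability follows from the leading coefficient of a quadratic, with no centering assumption on the noise. The ranking threshold follows from one factorization, with no cases. The estimation bound follows from one convexity inequality, with no imported concentration theorem and no union bound, and the factor $p\log(2p/\delta)$ improves to $\log(2/\delta)$. I also show that the conditioning on the design in the original estimation theorem is false if read literally, and I prove a corrected conditional version.
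\end{abstract}

\section{Introduction}

A backtest scores a forecaster on outcomes that it did not influence. After deployment the forecaster generates orders, and the orders affect later outcomes. \citet{schmitt2026} calls the study of such time series \emph{algometrics}. The headline theorem of that paper says that passive histories cannot determine the risk of a deployed forecaster. A second theorem exhibits a ranking inversion. The third, which has the most technical proof, bounds the error of estimating deployment risk from randomized actions.

This paper reproves all three. I know of no other proofs of these statements, so Table~\ref{tab:compare} compares the arguments with the originals. The largest change is in the third. The original splits a vector martingale into coordinates, applies the Azuma--Hoeffding inequality to each, and reassembles the results. I bound the length of the vector directly, using the hyperbolic-cosine potential of \citet{pinelis1994}. Because the noise is scalar, one application of convexity controls that potential. The resulting bound is stronger for every $p\geq2$ and the same for $p=1$.

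\begin{table}[ht]
\caption{What each proof uses. Theorem numbers agree with \citet{schmitt2026}.}
\label{tab:compare}
\centering
\small
\begin{tabularx}{\linewidth}{l*{3}{>{\raggedright\arraybackslash}X}}
\toprule
Result & Original proof & Proof here & Gain in the statement \\
\midrule
Theorem~\ref{thm:nonid} & Full expansion; tower property for a cross term & Leading coefficient only & Noise need not be centered \\
Theorem~\ref{thm:ranking} & Square roots; two regimes; comparison of their thresholds & Difference of two squares & Only second moments are needed \\
Theorem~\ref{thm:positive} & Coordinates; Azuma--Hoeffding; union bound; comparison of norms & One convexity inequality, iterated; Markov's inequality & No explicit dependence on $p$ \\
\bottomrule
\end{tabularx}
\end{table}

One qualification concerns the third theorem. It is worded as a statement conditional on a good-design event, whereas its proof bounds the probability that the design is good \emph{and} the error is large. I prove a stronger form of the latter statement. Section~\ref{sec:example} shows that the former can fail.

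\section{Passive and deployed forecasts}
\label{sec:framework}

I use the setting of \citet{schmitt2026}. At time $t$ a forecaster sees a history $H_t$ and predicts $f(H_t)$. An action $A_t$ follows, and then the outcome $Y_{t+1}$. Passive observation means $A_t=0$ at all times. One-step deployment means drawing $H_t$ from the passive law and taking $A_t=\pi_f(H_t)$ for a given policy $\pi_f$. The \emph{historical risk} and the \emph{deployment risk} are the values of
\[
  \E\big[(f(H_t)-Y_{t+1})^2\big]
\]
in these two experiments. A quantity is \emph{identified from passive histories} over a family of environments if it is a function of the passive law. All vector norms are Euclidean.

\section{Non-identifiability needs only a leading coefficient}
\label{sec:nonid}

The first result concerns environments that differ only in the strength $\beta$ of the feedback. As in the original, the function $\mu$, the initial law, and the law of the noise given history and action are common to the family.

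\begin{theorem}[Passive non-identifiability]
\label{thm:nonid}
For $\beta\in\R$, let
\begin{equation}
\label{eq:model}
  Y_{t+1}=\mu(H_t)+\beta A_t+\varepsilon_{t+1}.
\end{equation}
Suppose that $f(H_t)$, $\mu(H_t)$, $\pi_f(H_t)$ and $\varepsilon_{t+1}$ have finite second moments under one-step deployment, and that $\E[\pi_f(H_t)^2]>0$. Then the passive law does not depend on $\beta$, while the deployment risk $R(\beta)$ is a polynomial of degree exactly two. Hence deployment risk is not identified from passive histories. Moreover, for every real-valued estimator $T$ computed from passive data and every $K<\infty$,
\begin{equation}
\label{eq:fail}
  \Prob_\beta\big(|T-R(\beta)|\leq K\big)\longrightarrow0
  \qquad\text{as }|\beta|\to\infty.
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The original theorem also assumes $\E[\varepsilon_{t+1}\mid H_t,A_t]=0$, and its proof uses this to evaluate the linear coefficient of $R$. That coefficient has no bearing on the conclusion, so both the step and the assumption can go.

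\section{One factorization decides the ranking}
\label{sec:ranking}

The second result compares the best passive forecaster with a shrunken copy of it when actions push the target against the forecast.

\begin{theorem}[Ranking inversion]
\label{thm:ranking}
Let $\E[H^2]=1$, $\E[H\varepsilon]=0$ and $\E[\varepsilon^2]=\sigma^2$. For $c\in[0,1]$, $\gamma>0$ and adoption intensity $\alpha\geq0$, let $R_\alpha(f_c)$ be the risk of $f_c(H)=cH$ against the target $H-\gamma\alpha cH+\varepsilon$. Thus $\alpha=0$ is the passive case. Then
\[
  R_\alpha(f_c)=\big(c(1+\gamma\alpha)-1\big)^2+\sigma^2.
\]
For each $c\in[0,1)$ we have $R_0(f_1)<R_0(f_c)$, and
\[
  R_\alpha(f_1)>R_\alpha(f_c)
  \quad\Longleftrightarrow\quad
  \gamma\alpha>\frac{1-c}{1+c}.
\]
\end{theorem}

Independent $H\sim N(0,1)$ and $\varepsilon\sim N(0,\sigma^2)$ give the original statement, including the thresholds $1$ at $c=0$ and $0.6$ at $c=0.25$. Geometrically, risk is a parabola in $c$ with vertex $1/(1+\gamma\alpha)$. The ranking flips when the vertex passes the midpoint of the two competing slopes.

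\section{The positive result: estimation without coordinates}
\label{sec:positive}

When actions vary, their effect can be estimated by regression. The next assumption keeps the parts of Assumption~1 of \citet{schmitt2026} that the proof needs. The role of randomization is to make the design event likely, and it enters nowhere else.

\begin{assumption}[Linear feedback with predictable design]
\label{ass:linear}
For $i=1,\ldots,n$, we observe $z_i=(\phi_i,A_i)\in\R^p$ and $Y_i=z_i^\top w+\varepsilon_i$. There are a filtration $(\F_i)$ and constants $L,\sigma>0$ such that $z_i$ is $\F_{i-1}$-measurable, $\norm{z_i}\leq L$ almost surely, $\varepsilon_i$ is $\F_i$-measurable, and
\begin{equation}
\label{eq:subg}
  \E[e^{t\varepsilon_i}\mid\F_{i-1}]\leq e^{t^2\sigma^2/2}
  \qquad\text{for all }t\in\R.
\end{equation}
\end{assumption}

Fix $\lambda>0$, and put $G_n=n^{-1}\sum_i z_iz_i^\top$ and $\G_\lambda=\{G_n\succeq\lambda I_p\}$. On $\G_\lambda$ the least-squares estimate $\hat w$ is unique. For a policy with feature-action vector $z^\pi(H)$ and deployment noise of variance $\sigma^2$, the oracle and plug-in risks are
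\[
  R_m(f)=\E_H\big[(f(H)-z^\pi(H)^\top w)^2\big]+\sigma^2,
  \qquad
  \widehat R_m(f)=\E_H\big[(f(H)-z^\pi(H)^\top\hat w)^2\big]+\sigma^2.
\]
Here $m$ labels the adoption level, and $\E_H$ averages over the evaluation history with $\hat w$ held fixed.

\begin{theorem}[Finite-sample estimation]
\label{thm:positive}
Under Assumption~\ref{ass:linear}, let $\delta\in(0,1)$ and define
\[
  r_n(\delta)=\frac{\sigma L}{\lambda}\sqrt{\frac{2\log(2/\delta)}{n}},
  \qquad \epsilon_n=L\,r_n(\delta).
\]
There is an event $E_\delta$ of probability at least $1-\delta$ such that, on $E_\delta\cap\G_\lambda$:
\begin{enumerate}
\item[(a)] $\norm{\hat w-w}\leq r_n(\delta)$;
\item[(b)] $|z^\top(\hat w-w)|\leq\epsilon_n$ for every $z$ with $\norm z\leq L$;
\item[(c)] $|\widehat R_m(f)-R_m(f)|\leq2B\epsilon_n+\epsilon_n^2$ for every forecaster and policy satisfying $\norm{z^\pi(H)}\leq L$ and $|f(H)-z^\pi(H)^\top w|\leq B$ almost surely.
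\end{enumerate}
If $q=\Prob(\G_\lambda)>0$, then (a)--(c), with $r_n(q\delta)$ in place of $r_n(\delta)$ throughout, hold with conditional probability at least $1-\delta$ given $\G_\lambda$.
\end{theorem}

The idea is to compare a step in $\R^p$ with a step on the line. If $\norm s=a$ and $\norm z\leq1$, then $\norm{s+xz}^2$ is at most a weighted average of $(a+x)^2$ and $(a-x)^2$. The weights do not depend on $x$, so they are known before the noise is drawn, and the scalar hypothesis~\eqref{eq:subg} applies directly.

\paragraph{Recovering the original bounds.}
\citet{schmitt2026} states (a)--(c) with the radius
\[
  \bar r_n(\delta)=\frac{\sigma L}{\lambda}\sqrt{\frac{2p\log(2p/\delta)}{n}}\;\geq\;r_n(\delta).
\]
Theorem~\ref{thm:positive} therefore contains everything that the original proof establishes. It also gives the literal conditional statement, with radius $\bar r_n(\delta)$, in two situations.

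The first is when Assumption~\ref{ass:linear} holds under $\Prob(\,\cdot\mid\G_\lambda)$, as it does if $\G_\lambda\in\F_0$. One then applies the theorem under that measure. The second is when
\[
  q\geq\frac1p\Big(\frac{\delta}{2p}\Big)^{p-1},
\]
which is a rearrangement of $r_n(q\delta)\leq\bar r_n(\delta)$. With at least one feature and one action, so that $p\geq2$, it is enough that $q\geq\delta/8$.

\section{A closed-form counterexample to unrestricted conditioning}
\label{sec:example}

Some restriction of this kind is necessary. When features depend on lagged outcomes, learning that the design is good can reveal the noise, even if every action is a fair coin toss.

\begin{proposition}[Conditioning can select the noise]
\label{prop:counter}
Let all $A_i$ and $\varepsilon_i$ be independent uniform signs. Take $w=0\in\R^2$, so that $Y_i=\varepsilon_i$, and set
\[
  z_i=(\phi_i,A_i),\qquad
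  \phi_i=\mathbf 1\{Y_j=1\text{ for all }j<i\}.
\]
Assumption~\ref{ass:linear} holds with $\sigma=1$ and $L=\sqrt2$, and the errors have conditional mean zero and conditional variance one. For even $n$ and $\lambda=1$, the event $\G_\lambda$ has positive probability, and $\hat w_1-w_1\geq1-2/n$ everywhere on it.
\end{proposition}

For $n=100$ and $\delta=0.05$, the original radius is $\bar r_n(\delta)=\sqrt{8\log(80)/100}<0.6$. Given $\G_\lambda$, the error is at least $0.98$ with probability one. The other two conclusions fail as well. With $z^\pi=(1,0)$, $f=0$ and $B=0$, the mean and risk errors are at least $0.98$ and $0.96$, while the claimed bounds are below $0.84$ and $0.71$.

For evaluation practice, this means that a study reported only when its design is well conditioned should account for the probability of that selection. The last sentence of Theorem~\ref{thm:positive} does so by adding $\log(1/q)$ to $\log(2/\delta)$.

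\section{Related work}
\label{sec:related}

\paragraph{Performativity and identification.}
The models and the original forms of the three theorems are due to \citet{schmitt2026}, within the performative-prediction agenda of \citet{perdomo2020}. \citet{mendler2022} had earlier shown that the effect of deterministic predictions is in general not identified, and that randomization can restore identification. The unbounded-range argument behind~\eqref{eq:fail} is classical; compare the results of \citet{dufour1997} on confidence sets.

\paragraph{Concentration of vector martingales.}
Dimension-free martingale bounds go back at least to \citet{kallenberg1991}. I take the hyperbolic-cosine potential from \citet{pinelis1994}, who controls it through second derivatives. Bounding a convex function by a chord is the device of \citet{hoeffding1963}. Convexity of $\cosh\sqrt u$ is also a known tool. It is used for fixed vectors with symmetrized weights in Lemma~C.1 of \citet{allocations2026}, the closest argument to mine that I know. \citet{juskevicius2026} compare the same potential with that of a sum of random signs. \citet{martinez2025} apply Pinelis's method to predictable regression designs, under conditions on exponential moments of $|\varepsilon_i|$. The version here uses unequal, predictable chord weights. It therefore needs no derivatives or symmetrization, and it keeps the constant in~\eqref{eq:subg}.

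\paragraph{Least squares with adaptive data.}
The self-normalized bound of \citet{abbasi2011} is another route to estimation guarantees. It uses a Gaussian mixture and a log-determinant, and it can be sharper when $\lambda$ is small. The effect of conditioning on data-dependent events is studied for bandits by \citet{shin2020}. Proposition~\ref{prop:counter} is an instance of that selection effect.

\section{Limitations and scope}
\label{sec:limitations}

The original proofs of Theorems~\ref{thm:nonid} and~\ref{thm:ranking} were already elementary. Mine start from the same residuals and remove unnecessary steps, and for Theorem~\ref{thm:nonid} the saving is small. The proof of Theorem~\ref{thm:positive} changes the concentration argument but keeps the standard least-squares algebra. It takes about as much space as the original does with Azuma--Hoeffding cited, while proving its concentration bound in full. Dimension can still enter through $L$ and $\lambda$, since taking traces on $\G_\lambda$ gives $p\lambda\leq L^2$. I do not address nonlinear or long-horizon feedback.

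\section{Conclusion}

Each of the three theorems comes from expanding a square along a line. The leading coefficient gives non-identifiability, the position of the vertex gives the ranking threshold, and a bound by two scalar squares gives the estimation guarantee.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:nonid}}

Setting every action to zero removes $\beta$ from~\eqref{eq:model}, and hence from the passive law. Under one-step deployment, the joint law of $U=f(H_t)-\mu(H_t)-\varepsilon_{t+1}$ and $V=\pi_f(H_t)$ is therefore free of $\beta$. So
\[
  R(\beta)=\E[(U-\beta V)^2]
\]
is a quadratic with leading coefficient $\E[V^2]>0$, and it is not a function of the passive law.

For~\eqref{eq:fail}, the probability is at most $\Prob(T\geq R(\beta)-K)$. This tends to zero because the law of $T$ is fixed and $R(\beta)\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ranking}}

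Put $k=1+\gamma\alpha$. The residual of $f_c$ is $(kc-1)H-\varepsilon$, whose mean square is $(kc-1)^2+\sigma^2$. Hence
\[
  R_\alpha(f_1)-R_\alpha(f_c)=(k-1)^2-(kc-1)^2
  =k(1-c)\big[(1+c)\gamma\alpha-(1-c)\big].
\]
For $c<1$ this has the sign of the bracket, which is negative at $\alpha=0$ and positive exactly when $\gamma\alpha>(1-c)/(1+c)$. \qed

\subsection{Proof of Theorem~\ref{thm:positive}}

Let $s,z\in\R^p$ with $\norm z\leq1$. Put $a=\norm s$ and $\rho=s^\top z/a\in[-1,1]$, with $\rho=0$ if $a=0$. For every $x\in\R$,
\[
  \norm{s+xz}^2\leq a^2+2\rho ax+x^2
  =\tfrac{1+\rho}{2}(a+x)^2+\tfrac{1-\rho}{2}(a-x)^2.
\]
The function $\cosh\sqrt u=\sum_{j\geq0}u^j/(2j)!$ is increasing and convex on $[0,\infty)$, so
\begin{equation}
\label{eq:chord}
  \cosh\norm{s+xz}\leq\tfrac{1+\rho}{2}\cosh(a+x)+\tfrac{1-\rho}{2}\cosh(a-x).
\end{equation}

Let $S_i=\sum_{j\leq i}\varepsilon_jz_j$ and $t>0$. Apply~\eqref{eq:chord} with $s=tS_{i-1}$, $z=z_i/L$ and $x=tL\varepsilon_i$. Then $a$ and $\rho$ are $\F_{i-1}$-measurable. Using~\eqref{eq:subg} on each of the two exponentials in $\cosh$ gives $\E[\cosh(a\pm x)\mid\F_{i-1}]\leq e^{t^2\sigma^2L^2/2}\cosh a$. Thus
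\[
  \E\cosh(t\norm{S_i})\leq e^{t^2\sigma^2L^2/2}\,\E\cosh(t\norm{S_{i-1}}).
\]
Iterate from $S_0=0$. Markov's inequality and $\cosh y\geq e^y/2$ give, for $u>0$,
\[
  \Prob(\norm{S_n}>u)\leq2\exp\big(nt^2\sigma^2L^2/2-tu\big).
\]
The right side equals $\delta$ for $u=\sigma L\sqrt{2n\log(2/\delta)}$ and $t=u/(n\sigma^2L^2)$. Take $E_\delta=\{\norm{S_n}\leq u\}$.

The normal equations read $nG_n(\hat w-w)=S_n$. On $E_\delta\cap\G_\lambda$ they give $\norm{\hat w-w}\leq u/(n\lambda)=r_n(\delta)$, which is (a). Cauchy--Schwarz gives (b). For (c), apply $|(b-d)^2-b^2|\leq2|b||d|+d^2$ with $b=f(H)-z^\pi(H)^\top w$ and $d=z^\pi(H)^\top(\hat w-w)$, and average over $H$. The conditional statement follows from $\Prob(E_{q\delta}^{\,c}\mid\G_\lambda)\leq q\delta/q=\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\F_i$ be generated by $\varepsilon_1,\ldots,\varepsilon_i$ and $A_1,\ldots,A_{i+1}$. Then $z_i$ is $\F_{i-1}$-measurable and $\norm{z_i}\leq\sqrt2$. The sign $\varepsilon_i$ is independent of $\F_{i-1}$, with mean zero, variance one and $\E e^{t\varepsilon_i}=\cosh t\leq e^{t^2/2}$.

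The diagonal entries of $G_n$ are $n^{-1}\sum_i\phi_i$ and $1$. So $G_n\succeq I_2$ forces every $\phi_i=1$. In that case $G_n-I_2$ has zero diagonal, and it is positive semidefinite exactly when its off-diagonal entry $n^{-1}\sum_iA_i$ vanishes. Therefore
\[
  \G_1=\{\varepsilon_1=\cdots=\varepsilon_{n-1}=1\}\cap\Big\{\sum_{i=1}^nA_i=0\Big\},
\]
which has positive probability for even $n$. On this event $G_n=I_2$, so $\hat w_1-w_1=n^{-1}\sum_i\varepsilon_i\geq1-2/n$. \qed

\end{document}
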